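\documentclass[leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\norm}[1]{\|#1\|_2}
\DeclareMathOperator{\diag}{diag}

\title{The Sherman-Morrison-Woodbury Formula without Error:\\
Exact Entry Updates of Integer Matrices in\\ Subquadratic Amortized Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for the Sherman-Morrison-Woodbury (SMW) formula deteriorate with the condition number. We show that, for entry updates of integer matrices, the formula can be applied indefinitely with no error and at subquadratic cost. Let $A$ be an $n\times n$ matrix with $\ell$-bit integer entries that changes one entry at a time and remains nonsingular. After $\Ot(n^{\omega}\ell)$ preprocessing, a deterministic data structure maintains $\det A$ exactly and returns any entry of $A^{-1}$ as an exact fraction. It uses $\Ot(n^{1+1/(4-\omega)}\ell)$ \emph{bit} operations per query and, in the amortized sense, per update. The exponent is below $1.62$, and no condition number enters. A Monte Carlo variant allows singular matrices and also maintains the rank.
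\end{abstract}

\section{Introduction}

The standard way to keep track of the inverse of a slowly changing matrix is the Sherman-Morrison-Woodbury (SMW) formula
\begin{equation}\label{eq:smw}
(A+U\Delta V^T)^{-1}=A^{-1}-A^{-1}U\,C^{-1}\,V^TA^{-1},\qquad C=\Delta^{-1}+V^TA^{-1}U .
\end{equation}
It holds whenever $A$, $\Delta$ and the \emph{capacitance matrix} $C$ are invertible. Hager~\cite{Hager} surveys its classical uses. It also underlies the algorithms that absorb a change to one entry of an $n\times n$ matrix with far fewer than $n^2$ arithmetic operations~\cite{San04,BNS}.

The weakness of the formula is numerical. Ma, Boutsikas, Ghadiri and Drineas~\cite{MBGD} bound its forward and backward errors when $A^{-1}$ and $C^{-1}$ are known only to accuracy $\epsilon$. Their forward bound grows like $\epsilon\norm{A^{-1}}^2\norm{C^{-1}}^2$, and they ask what can be gained when the formula is applied many times, in particular to projection matrices. The analyses of repeated updates in~\cite{GPV,ABGZ} use about $\log(\kappa/\epsilon)$ bits per number, where $\kappa$ bounds the condition numbers that occur. This is $\Omega(n)$ bits already for the bidiagonal matrix with $1$ on the diagonal and $2$ below it. Exact answers are typically that long even when $A$ is well conditioned. In both cases the extra factor of $n$ cancels the subquadratic operation count.

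We ask whether the error and the condition number can both be removed while the cost stays subquadratic. Let $A$ be a nonsingular integer matrix with entries of absolute value at most $2^\ell$. We support two operations:
\begin{itemize}
\item Update: change one entry of $A$ and return the new determinant exactly. A change that would make $A$ singular is reported and not performed.
\item Query: return a specified entry of $A^{-1}$ as an exact fraction.
\end{itemize}
Our main result (Theorem~\ref{thm:main}) is a deterministic data structure that, after $\Ot(n^\omega\ell)$ preprocessing, spends
\begin{equation}\label{eq:main}
\Ot\big(n^{1+\frac{1}{4-\omega}}\,\ell\big)
\end{equation}
bit operations per query, and the same amortized number per update. Here $\omega$ is an exponent for matrix multiplication and $\Ot$ hides powers of $\log(n\ell)$. The exponent of $n$ is below $1.615$ for $\omega=2.372$~\cite{ADV}, and below $1.84$ with Strassen's algorithm. The bound $9/4$ announced in~\cite{OAI} would bring it arbitrarily close to $11/7$. We know of no earlier subquadratic bound for this problem, even with randomization. The same bound applies to exact entries of weighted projection matrices and to the number of spanning trees of a graph that stays connected (Corollary~\ref{cor:apps}). With Monte Carlo randomization, singular matrices can be allowed (Corollary~\ref{cor:singular}).

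Quadratic time is a natural barrier here. A single column of $A^{-1}$ can occupy $\Omega(n^2)$ bits, so the two vectors of a rank-one SMW correction are too long to write down. Also, algebraic algorithms need $\Omega(n)$ field operations per operation~\cite{FHM}, so running one of them on full-length numbers cannot succeed.

We use the fact that \emph{all minors} of $A^{-1}$, $C$ and $C^{-1}$ have only $\Ot(n\ell)$ bits, as many as a single entry may have. We show that a matrix with this property is exactly a sum of a few low-rank terms, where a term of rank $r$ needs only $\Ot(n\ell/r)$-bit numbers. These sums can be added, multiplied, inverted and recompressed without ever being expanded (Theorem~\ref{thm:compress}). With $k$ updates pending, we then evaluate an entry of eqn.~(\ref{eq:smw}) in $\Ot(kn\ell)$ time, which is the size of one row of the capacitance matrix.

Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:bounds} contains the compression bound and the update time bound, with proofs. Section~\ref{sec:future} lists open questions. The results are asymptotic, and we report no experiments.

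\section{Background}\label{sec:background}

\subsection{Notation}

Logarithms are in base two. We write $\norm{X}$ for the spectral norm, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values (continued by zeros), and $e_i$ for the $i$-th unit vector. For rational matrices, $X\equiv X'$ means that $X-X'$ is an integer matrix. If $X$ is rational with $m$ rows, $\Gamma(X)$ is the finite subgroup of $(\QQ/\ZZ)^m$ generated by its columns.

Time is counted in bit operations on a random access machine. Multiplication, division and extended gcd of $b$-bit integers take time nearly linear in $b$~\cite{GG}. We fix $\omega\in(2,3]$ such that a recursive bilinear algorithm over $\QQ$ multiplies $r\times r$ matrices in $O(r^\omega)$ operations. On $b$-bit integers it takes time $\Ot(r^\omega b)$.

Throughout, $n\ge2$ and $\ell\ge1$. Let $H$ be the least power of two with
\[
H\ge c_0\,n(\ell+\log n),\qquad\text{and put}\qquad L=\log H ,
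\]
where $c_0$ is a sufficiently large absolute constant. In particular $H/n\ge L$. The notation $\Ot$ hides fixed powers of $L$.

A \emph{term} is a matrix $YZ^T/q$ stored as the triple $(Y,Z,q)$, where $Y$ and $Z$ are integer matrices and $q$ is a positive integer. Its \emph{width} is the number of columns of $Y$ and $Z$. Its \emph{length} is the least integer $b\ge1$ such that $q$ and all entries of $Y$ and $Z$ are at most $2^b$ in absolute value. Its \emph{weight} is width times length. An \emph{expansion} of a matrix is a list of terms whose sum is exactly that matrix. An expansion is \emph{short} if it has $\Ot(1)$ terms, each of weight $\Ot(H)$.

\subsection{Prior Work}

The stability of a single SMW update has been studied by Yip~\cite{Yip}, by Ma \emph{et al.}~\cite{MBGD}, and by Hashemi and Nakatsukasa~\cite{HN}, among others. Ghadiri, Peng and Vempala~\cite{GPV} proved that backward errors accumulate additively over a sequence of updates. Anand \emph{et al.}~\cite{ABGZ} extended the analysis to dynamic matrix formulas and their determinants. These results give approximate answers, and the working precision in~\cite{GPV,ABGZ} grows with $\log\kappa$.

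Over a field, Sankowski~\cite{San04} obtained subquadratic entry updates by letting them accumulate and applying them in batches, as we also do. Van den Brand, Nanongkai and Saranurak~\cite{BNS} reached $O(n^{1.41})$ field operations. Used for exact answers over $\ZZ$, this amounts to about $n^{2.41}\ell$ bit operations. That is more than the $\Ot(n^\omega\ell)$ expected time in which Storjohann's Las Vegas algorithms~\cite{Sto05} compute a determinant or solve a system from scratch. Exact rank-one updates of the full adjugate, as in~\cite{FP}, take $\Ot(n^3\ell)$ bit operations.

The closest dynamic result is due to van den Brand, Karczmarz and Patel~\cite{BKP}. They maintain the characteristic polynomial of a matrix over a field in $O(n^{1.58})$ field operations per entry update. Their algorithm is Monte Carlo and requires the matrix to remain non-derogatory. Under the usual analogy between polynomials and integers, Theorem~\ref{thm:main} is a counterpart of their result. It has the same trade-off $nk+n^2k^{\omega-3}$ that their bound gives with square matrix multiplication. Their method rests on Frobenius forms and Toeplitz-like matrices. Ours uses neither, and it must also deal with carries and with the magnitudes of real numbers.

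The closest representation is Storjohann's outer product adjoint formula~\cite{Sto15}. It writes $A^{-1}$ \emph{modulo integer matrices} as a sum of rank-one terms whose denominators are the invariant factors of $A$. Birmpilis, Labahn and Storjohann~\cite{BLS} compute it in matrix multiplication time by a Las Vegas algorithm. The formula omits the integer part of $A^{-1}$, which is large when $A$ is ill conditioned, and the cost of inversion in~\cite{Sto15} depends on $\log\kappa$. Step~1 of our compression is modeled on this formula, and Steps~2--4 supply the integer part.

We also borrow the height of a subspace from Schmidt~\cite{Schmidt}, the determinant argument for greedy column selection from online row sampling~\cite{CMP}, the splitting of a truncated product into full products from short multiplication~\cite{Mulders}, and the logarithmic method of Bentley and Saxe~\cite{BS}.

\subsection{Two lemmas from prior work}

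The first lemma is Storjohann's deterministic Smith form algorithm over $\ZZ/q\ZZ$~\cite{Sto00}, adapted to a matrix in factored form.

\begin{lemma}\label{lem:smith}
Let $X=YZ^T/q$ be a term of width $r$ and length $b$ with at most $m$ rows and columns. In time $\Ot((m+r)r^{\omega-1}b)$ one can compute positive integers $d_r\mid\cdots\mid d_1\mid q$ and integer vectors $y_a,z_a$ with entries in $[0,d_a)$ such that
\[
X\equiv\sum_{a=1}^r y_az_a^T/d_a\qquad\text{and}\qquad\Gamma(X)\cong\bigoplus_{a=1}^r\ZZ/d_a\ZZ .
\]
\end{lemma}

The second follows from the logarithmic stability of recursive inversion, proved by Demmel, Dumitriu and Holtz~\cite{DDH}.

\begin{lemma}\label{lem:num}
Let $K$ be a real symmetric $r\times r$ matrix with $I\preceq K\preceq2^\beta I$, where $\beta\ge\log(2r)$, and let $1\le\theta\le2^\beta$. From $\Ot(\beta)$ bits of each entry of $K$, one can compute in time $\Ot(r^\omega\beta)$:
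\begin{enumerate}
\item[(a)] $K^{-1}$, the Cholesky factor of $K$, and the inverse of that factor, each with error at most $2^{-\beta}$;
\item[(b)] an index set $S$ with $\det K_{SS}\ge\theta^{|S|}$ and $K_{jj}-K_{jS}K_{SS}^{-1}K_{Sj}\le2\theta$ for all $j\notin S$.
\end{enumerate}
\end{lemma}

Appendices~\ref{app:smith} and~\ref{app:num} state the cited results and derive the two lemmas from them.

\section{Our Bounds}\label{sec:bounds}

We first bound the size of an exact representation of a matrix, and then the time needed to maintain such a representation under updates. All algorithms are deterministic except the one in Corollary~\ref{cor:singular}.

\subsection{Compression Bound}

\subsubsection{Assumptions}\label{sec:ass1}

List all minors of a rational matrix $M$, including the empty minor $1$, and scale the list to a vector of coprime integers. The \emph{height} $h(M)$ is the logarithm of the largest absolute value in this vector. We also use
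\[
\varphi(M)=\sum_i\log\big(1+\sigma_i(M)\big).
\]
Rotfel'd's inequality~\cite[Section IV.2]{Bhatia} states that $\sum_i f(\sigma_i(\cdot))$ is subadditive for every concave $f\colon[0,\infty)\to[0,\infty)$ with $f(0)=0$. Thus $\varphi(M+M')\le\varphi(M)+\varphi(M')$.

\begin{lemma}\label{lem:height}
(a) Transposes, submatrices, Schur complements and the inverse of $M$ have height at most $h(M)$.
(b) If $M$ has $R$ columns, then $h(MM')\le h(M)+h(M')+R$.
(c) The group $\Gamma(M)$ has order at most $2^{h(M)}$.
(d) If $M$ has at most $n$ rows and columns, then $\varphi(M)\le h(M)+2n$.
\end{lemma}

\begin{proof}
(a) By the determinant identities of Schur and Jacobi, the minors of each of these matrices are, up to signs and one common factor, a sublist of the minors of $M$.

(b) By the Cauchy-Binet formula, a minor of $MM'$ is a sum of at most $2^R$ products of a minor of $M$ and a minor of $M'$.

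(c) Let $D\le2^{h(M)}$ be the least common denominator of the minors of $M$. Up to sign, these are the maximal minors of $[I,\,M]$, and they generate $\frac1D\ZZ$. So the columns of $[I,\,M]$ generate a lattice of covolume $1/D$, and $|\Gamma(M)|=D$.

(d) Suppose that exactly $p$ singular values exceed $1$. Their product is the norm of the matrix of $p\times p$ minors, which is at most $2^n2^{h(M)}$. Now use $1+\sigma\le2\max(1,\sigma)$.
\end{proof}

Short expansions are closed under transposition, addition, padding with zeros, and selection of rows and columns. Each of these takes time $\Ot(mH)$ if the result has at most $m$ rows and columns. Three more operations will be needed.

\begin{lemma}\label{lem:arith}
Let $R\le m\le n$, and let all matrices below have at most $m$ rows and columns and be given by short expansions.
\begin{enumerate}
\item[(a)] Any entry can be computed in time $\Ot(H)$.
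\item[(b)] (Narrowing.) If a matrix has $R$ columns or $R$ rows, all its terms can be brought to width at most $R$ in time $\Ot(mR^{\omega-2}H)$. A term of weight $w$ becomes one term of weight $O(w+H)$.
\item[(c)] If the terms of two matrices have width at most $R$, a short expansion of their product, with widths at most $R$, can be computed in time $\Ot(mR^{\omega-2}H)$. It has one term for each pair of terms.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A term of width $r$ needs $r$ products of $\Ot(H/r)$-bit integers.

(b) Say there are $R$ columns. Replace a term $(Y,Z,q)$ of width $r>R$ and length $b$ by $(YZ^T,I,q)$. The new length is $2b+O(L)$, and $RL\le H$. The product consists of $O(mr/R^2)$ products of order $R$, which cost $\Ot(mR^{\omega-2}rb)$ in total.

(c) Let $(Y,Z,q)$ and $(Y',Z',q')$ have widths $r\le r'$; the other case follows by transposition. Their product is the term $(Y,\;Z'(Y'^TZ),\;qq')$, of width $r$ and length $\Ot(H/r)$. To compute it, cut each entry of $Z$ into $\lceil r'/r\rceil$ pieces of $\Ot(H/r')$ bits and treat the pieces as separate columns. There are then $O(r')$ columns, and all entries of the three factors have $\Ot(H/r')$ bits. The two products cost $\Ot(mr'^{\,\omega-1}\cdot H/r')$, and the pieces are recombined by shifts and additions in time $\Ot(mH)$.
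\end{proof}

Repeating these operations makes the number of terms and their weights grow. The next theorem reverses this growth. Its input is an $m\times R$ rational matrix $M$ with
\begin{equation}\label{eq:ass}
R\le m\le n\qquad\text{and}\qquad h(M)\le H,
\end{equation}
given by an expansion with $\tau\le H$ terms of weight at most $W$, where $H\le W\le H^2$. Wide matrices are handled by transposition.

\subsubsection{The bound}

\begin{theorem}\label{thm:compress}
Under the assumptions of Section~\ref{sec:ass1}, one can compute an expansion of $M$ with $O(L^2)$ terms, each of width at most $R$ and weight $O(\tau LH)$. The constants are absolute. If the given expansion is short, the running time is $\Ot(mR^{\omega-2}H)$.
\end{theorem}

We call this operation \emph{compression}. The bounds on its output do not involve $W$.

\begin{remark}\label{rem:uniform}
Every expansion that we compress later is built, in a bounded number of rounds of sums and products, from the input matrix or from $O(L)$ earlier outputs of Theorem~\ref{thm:compress}. Its number of terms $\tau$ is therefore at most a fixed power of $L$, whatever the weights are. Hence all outputs have weight $O(HL^c)$ for a single constant $c$, and all inputs are short with uniform constants. The hidden logarithmic factors do not accumulate with the depth of a recursion or the number of updates. A large $c_0$ ensures $\tau\le H$ and $W\le H^2$.
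\end{remark}

\begin{corollary}\label{cor:inv}
Let $X$ be an $r\times r$ matrix given by a short expansion, with $r\le n$ and $h(X)\le H/3$. In time $\Ot(r^{\omega-1}H)$ one can compute $|\det X|$ and, if it is nonzero, a compressed expansion of $X^{-1}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:height}(b), $K=X^TX$ has height at most $H$. We compress $K$, invert it recursively, and compress $X^{-1}=K^{-1}X^T$. Split the indices of $K$ in half. Compress and invert $K_{11}$, then compress and invert $\Sigma=K_{22}-K_{21}K_{11}^{-1}K_{12}$, and finally compress
\[
K^{-1}=\begin{pmatrix}K_{11}^{-1}&0\\0&0\end{pmatrix}
+\begin{pmatrix}-K_{11}^{-1}K_{12}\\ I\end{pmatrix}\Sigma^{-1}\begin{pmatrix}-K_{21}K_{11}^{-1}&I\end{pmatrix}.
\]
By Lemma~\ref{lem:height}(a), every matrix compressed in the recursion has height at most $H$. A call of order $\rho$ makes two calls of half the order and spends $\Ot(\rho^{\omega-1}H)$ further time. The total is $\Ot(r^{\omega-1}H)$.

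The calls of order one receive, in order, the pivots of Gaussian elimination on $K$. Since $K$ is positive semidefinite, it is singular exactly when a pivot vanishes, and in that case we stop. Otherwise the running products of the pivots are minors of $K$. They have $O(H)$ bits in lowest terms, and the last one is $(\det X)^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:compress}}

We construct a matrix $F$ that agrees with $M$ modulo integers, and a matrix $Q$ that is close to $M$ over the reals. We then approximate $Q-F$ by a sum $J$ of terms with denominator $1$. The remainder $E=M-F-J$ is integral and small, so it can be stored entry by entry.

First narrow the input, so that all widths are at most $R$. This changes $W$ by a constant factor. Let $b_0$ be the power of two in $[H/R,\,2H/R)$, and note that $b_0\ge L$. Steps~1 and~2 each run through \emph{scales} $b$. These are the powers of two in decreasing order, from the least one that is at least $W$ down to $b_0$. There are $O(L)$ scales. Let $T_b$ be the sum of the input terms of length at most $b$. At the first scale, $T_b=M$.

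Each of the two steps keeps a \emph{carry} $X$ in factored form, initially empty. Scale $b$ begins by absorbing into $X$ the input terms with length in $(b,2b]$, by concatenating factors. Nothing else increases the width $r$ of the carry. Every term absorbed so far has width less than $W/b$, so $r\le\tau W/b$. For a short input this gives $rb=\Ot(H)$ and $r=\Ot(R)$, and therefore
\begin{equation}\label{eq:scale}
(m+r)\,r^{\omega-1}\,b=\Ot(mR^{\omega-2}H).
\end{equation}

\paragraph{Step 1: agreement modulo integers.}
Start with $F=0$. We maintain the invariant
\[
M-F\equiv X+T_b .
\]
At the end of scale $b$ the carry will be a term of length at most $(\tau+1)b$. So, after the absorption at scale $b$, it can be written over a common denominator as a term of length $O(\tau b)$.

Let $q_b\le2^{\tau b}$ be the product of the denominators in $T_b$. Use Lemma~\ref{lem:smith} to write $X\equiv\sum_a y_az_a^T/d_a$. Let $p$ be the number of indices with $d_a>q_b2^b$. Add the first $p$ summands to $F$ as one term with denominator $d_1$. It has width $p$ and length $O(\tau b)$. The other summands, written over the denominator $d_{p+1}\le q_b2^b$, form the new carry. Its length is at most $(\tau+1)b$, as required. The cost is given by eqn.~(\ref{eq:scale}).

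Let $s$ be the total width of $F$ before this scale. We claim that
\begin{equation}\label{eq:p1}
p\le s+H/b .
\end{equation}
By Lemma~\ref{lem:height}(c), at most $H/b$ invariant factors of $\Gamma(M)$ exceed $2^b$. Let $g\le2^b$ be the largest of the others, or $g=1$ if there are none. Then $\Gamma(gM)$ is generated by at most $H/b$ elements. Since $q_bT_b$ is integral, the invariant gives $gq_bX\equiv gq_b(M-F)$, with $X$ and $F$ taken before the summands are moved. Thus $\Gamma(gq_bX)$ is a subgroup of an abelian group with at most $s+H/b$ generators, and so it needs at most that many itself. On the other hand, $\Gamma(gq_bX)$ is a direct sum of cyclic groups of orders $d_a/\gcd(d_a,gq_b)$. These orders form a divisibility chain and exceed $1$ for $a\le p$. So the group needs at least $p$ generators, which proves eqn.~(\ref{eq:p1}).

The new total width $s'=s+p$ satisfies $s'b\le s\cdot2b+H$. Since $2b$ is the previous scale, induction gives $s'b=O(LH)$. Each term of $F$ therefore has weight $O(\tau LH)$.

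After the last scale, write $X+T_{b_0}$ as one term of length $O(\tau b_0)$, narrow it, and add it to $F$. Its weight is $O(R\tau b_0)=O(\tau H)$. Now $M\equiv F$, and $F$ has $O(L)$ terms of weight $O(\tau LH)$.

\paragraph{Step 2: approximation over the reals.}
Start again from the input, with an empty carry and $Q=0$. The carry is now $X=YZ^T$ with rational factors whose norms are $2^{O(bL)}$ at scale $b$. Put
\[
N=X+T_b .
\]
Initially $N=M$, and absorption does not change $N$. We first describe scale $b$ in exact real arithmetic. Set
\[
\lambda=2^{6b},\qquad\theta=4\lambda^{L}.
\]
Since $\tau,m,R\le H\le2^b$, we have $\norm{T_b}\le\tau mR\,2^{2b}\le2^{5b}\le\lambda-1$.

We begin by balancing the factors. Move a power of two from $Y$ to $Z$ so that $\norm{Y}\le1$. Let $I+Z^TZ=\Lambda\Lambda^T$ be the Cholesky factorization, and replace $(Y,Z)$ by $(Y\Lambda,\,Z\Lambda^{-T})$. The product $X$ is unchanged, and now $\norm{Z}\le1$ and $YY^T\preceq I+XX^T$. Hence
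\begin{equation}\label{eq:sv}
\sigma_i(Y)\le1+\sigma_i(X)\le\lambda+\sigma_i(N)\qquad\text{for all }i.
\end{equation}

Apply Lemma~\ref{lem:num}(b) to $K=I+Y^TY/\lambda^2$. Let $S$ be the resulting set, let $p=|S|$, and let $Y_S$ consist of the corresponding columns of $Y$. By eqn.~(\ref{eq:sv}),
\[
\theta^{p}\le\det K_{SS}\le\prod_{i\le p}\Big(1+\frac{\sigma_i(Y)}{\lambda}\Big)^2\le\prod_{i\le p}\big(2+\sigma_i(N)\big)^2\le4^p\,2^{2\varphi(N)} .
\]
Taking logarithms gives
\begin{equation}\label{eq:p2}
p\le\frac{\varphi(N)}{3bL}.
\end{equation}
Define
\[
\Pi=I-Y_SK_{SS}^{-1}Y_S^T/\lambda^2=(I+Y_SY_S^T/\lambda^2)^{-1}.
\]
Then $0\preceq\Pi\preceq I$, and $I-\Pi$ has rank at most $p$. Split the carry as
\begin{equation}\label{eq:split}
X=Y_S\,\big(K_{SS}^{-1}Y_S^TYZ^T/\lambda^2\big)+(\Pi Y)\,Z^T .
\end{equation}
The first summand has width $p$ and is added to $Q$. The second is the new carry.

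We check that the new carry has small factors. For a column $y_j$ of $Y$ we have $\Pi y_j=y_j-Y_Sx$, where $x$ minimizes $\norm{x}^2+\norm{y_j-Y_Sx}^2/\lambda^2$. For $j\in S$ the minimum is at most $1$, as a unit vector $x$ shows. For $j\notin S$ it equals $K_{jj}-K_{jS}K_{SS}^{-1}K_{Sj}-1\le2\theta$. So each column of $\Pi Y$ has norm at most $\lambda\sqrt{2\theta}=2^{O(bL)}$, and $\norm{Z}\le1$. These bounds do not depend on earlier scales.

Next we bound the growth of $\varphi(N)$. The new value of $N$ is $\Pi X+T_b=\Pi N+(I-\Pi)T_b$. By subadditivity and eqn.~(\ref{eq:p2}),
\begin{equation}\label{eq:phi}
\varphi(\Pi X+T_b)\le\varphi(N)+p\log\lambda\le(1+2/L)\,\varphi(N).
\end{equation}

In the actual algorithm, the four factors in eqn.~(\ref{eq:split}) are replaced by dyadic approximations with $O(bL)$ bits, chosen so that the sum changes by a matrix of norm at most $1/(2H)$. All matrices above have norm $2^{O(bL)}$, and the matrices that are factored or inverted have singular values at least $1$. So Lemma~\ref{lem:num} and a constant number of products at precision $\Ot(b)$ give these approximations within the cost of eqn.~(\ref{eq:scale}). The matrices $\Pi$, $X$ and $N$ are never formed. The rounding adds at most $1$ to the right-hand side of eqn.~(\ref{eq:phi}), and it changes $Q+N$ by at most $1$ in norm.

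Initially $\varphi(N)=O(H)$ by Lemma~\ref{lem:height}(d). There are $O(L)$ scales, so eqn.~(\ref{eq:phi}) keeps $\varphi(N)=O(H)$ throughout. By eqn.~(\ref{eq:p2}), each of the $O(L)$ terms of $Q$ has weight $p\cdot O(bL)=O(H)$. After the last scale,
\begin{equation}\label{eq:MQ}
\norm{M-Q}\le\norm{X}+\norm{T_{b_0}}+O(L)=2^{O(b_0L)} .
\end{equation}

\paragraph{Step 3: removing denominators.}
Call $YZ^T/2^\beta$ a \emph{$\beta$-fraction} if $Y$ and $Z$ are integer matrices with entries at most $2^\beta$ in absolute value. For even $\beta$, write $Y=2^{\beta/2}Y_1+Y_0$ and $Z=2^{\beta/2}Z_1+Z_0$, where all four integer matrices have entries at most $2^{\beta/2}$ in absolute value. Then
\begin{equation}\label{eq:halve}
\frac{YZ^T}{2^\beta}=Y_1Z_1^T+\frac{[Y_1,\,Y_0]\,[Z_0,\,Z_1]^T}{2^{\beta/2}}+\frac{Y_0Z_0^T}{2^\beta}.
\end{equation}
The first summand is a term with denominator $1$. The second is a $(\beta/2)$-fraction of twice the width. The entries of the third are bounded by the width.

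Now take a term $YZ^T/q$ of $Q-F$, of width $r$ and length $b$. Let $\beta$ be the power of two in $[b,2b)$. Round $2^\beta Y/q$ to an integer matrix and write the result as $2^\beta Y'+Y''$, with entries of $Y'$ and $Y''$ at most $2^\beta$ in absolute value. Up to an error of $r$ in each entry, the term equals $Y'Z^T$ plus the $\beta$-fraction $Y''Z^T/2^\beta$. Add $Y'Z^T$ to $J$. Apply eqn.~(\ref{eq:halve}) to the fraction repeatedly, each time adding the first summand to $J$, keeping the second, and discarding the third. When $\beta\le b_0$, discard the fraction as well.

The product of the width and $\beta$ stays below $2rb=O(\tau LH)$, and there are $O(L)$ halvings. So $J$ has $O(L^2)$ terms in total, each with denominator $1$ and weight $O(\tau LH)$. The entries of every discarded matrix are $O(\tau LH\,2^{b_0})$, and hence
\begin{equation}\label{eq:QFJ}
\norm{Q-F-J}=2^{O(b_0)} .
\end{equation}
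For a short input this step takes time $\Ot(mH)$. Finally, narrow all terms of $F$ and $J$.

\paragraph{Step 4: the remainder.}
The matrix $E=M-F-J$ is integral by Step~1. By eqns.~(\ref{eq:MQ}) and~(\ref{eq:QFJ}), its entries have $O(b_0L)$ bits. Therefore $(E,I,1)$ is a term of width $R$ and weight $O(LH)$, and $M=F+J+E$ is an expansion of the required form.

It remains to compute $E$ quickly when the input is short. The product of all denominators in $M$ and $F$ has $\Ot(H)$ bits. By Chebyshev's bound, some prime of magnitude $\Ot(H)$ does not divide it. A sieve and a remainder tree~\cite{GG} find such a prime in time $\Ot(H)$. Let $P$ be a power of it that has $O(b_0L)$ bits and exceeds twice our bound on the entries of $E$. Reduce every term of $M$, $F$ and $J$ modulo $P$ and multiply it out. All widths are at most $R$, so this takes time $\Ot(mR^{\omega-1}b_0)=\Ot(mR^{\omega-2}H)$. The residue of $E$ modulo $P$ determines $E$. \qed

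\subsection{Update Time Bound}

\subsubsection{Assumptions}\label{sec:ass2}

The input is a nonsingular matrix $A\in\ZZ^{n\times n}$, followed by an arbitrarily long online sequence of updates and queries. An update $(i,j,\delta)$, with $\delta$ a nonzero integer, asks for $\det(A+\delta e_ie_j^T)$. If this number is nonzero, the update is \emph{accepted} and $A$ is replaced by $A+\delta e_ie_j^T$. Otherwise $A$ is left unchanged. A query $(i,j)$ asks for $(A^{-1})_{ij}$ in lowest terms. The entries of the initial matrix and of all proposed matrices are at most $2^\ell$ in absolute value. Nothing is assumed about singular values or invariant factors.

\subsubsection{The bound}

\begin{theorem}\label{thm:main}
Let $k\le n$ be a power of two. Under the assumptions of Section~\ref{sec:ass2}, a deterministic data structure answers all updates and queries exactly, with the following costs in bit operations:
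\[
\text{preprocessing: }\Ot(n^\omega\ell),\qquad
\text{query: }\Ot(nk\ell),\qquad
\text{amortized update: }\Ot\big((nk+n^2k^{\omega-3})\,\ell\big).
\]
For $k=\Theta(n^{1/(4-\omega)})$, the last two are $\Ot(n^{1+1/(4-\omega)}\ell)$.
\end{theorem}

Part~(b) of the next corollary concerns the projection matrices that are raised as an open direction in~\cite{MBGD}.

\begin{corollary}\label{cor:apps}
The following can be computed exactly and deterministically, with $\Ot(n^\omega\ell)$ preprocessing and with query time and amortized update time as in eqn.~(\ref{eq:main}). All data are integers of absolute value at most $2^\ell$.
\begin{enumerate}
\item[(a)] Any coordinate of $A^{-1}f$, under changes to single entries of $A$ and $f$ that keep $A$ nonsingular.
\item[(b)] Any entry of $P=X(X^TDX)^{-1}X^TD$, where $X\in\ZZ^{n\times d}$ has full column rank and $D$ is positive diagonal, under changes to single diagonal entries of $D$.
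\item[(c)] The number of spanning trees of a simple connected graph on $n$ vertices, under edge insertions and deletions that keep it connected. Here $\ell=O(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), apply Theorem~\ref{thm:main} to
\[
\begin{pmatrix}A&-f\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}I&0&X\\-D&I&0\\0&X^T&0\end{pmatrix}.
\]
The last column of the inverse of the first matrix contains $A^{-1}f$. The second matrix is nonsingular because $X^TDX$ is, and the leading block of its inverse is $I-P$.

For (c), maintain the determinant of the Laplacian with one row and column removed. To insert an edge, first raise the affected diagonal entries and then lower the off-diagonal ones. To delete an edge, reverse these steps. Every intermediate matrix is weakly chained diagonally dominant, hence nonsingular.
\end{proof}

Sankowski's reduction from rank to inversion~\cite{San07} removes the nonsingularity assumption, at the price of randomization.

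\begin{corollary}\label{cor:singular}
Let $0<\eta<1$, and fix a sequence of at most $T$ entry updates to an integer matrix that may be singular at any time. A Monte Carlo data structure, given $T$ and $\eta$, maintains the exact rank and determinant, and answers queries whenever the matrix is nonsingular. With probability at least $1-\eta$, all answers are correct and the bounds of Theorem~\ref{thm:main} hold with $\ell+\log(nT/\eta)$ in place of $\ell$.
\end{corollary}

\begin{proof}
Draw the entries of $X,Y\in\ZZ^{n\times n}$ independently and uniformly from $\{1,\dots,2^g\}$. Let $D_r$ be diagonal with $r$ ones followed by $n-r$ zeros, and consider
\[
\begin{pmatrix}A&X&0\\0&I&D_r\\Y^T&0&I\end{pmatrix}.
\]
Its determinant is $\det(A+XD_rY^T)$. As a polynomial in $X$ and $Y$, this has degree at most $2n$ and is nonzero exactly when $r\ge n-\operatorname{rank}A$. Take $g=O(\log(nT/\eta))$ large enough. By the Schwartz-Zippel lemma and a union bound, with probability at least $1-\eta$ none of the nonzero polynomials vanishes, for any $r$ and any matrix in the sequence.

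We maintain the block matrix with $r=n-\operatorname{rank}A$. The initial $r$ is found by binary search with Corollary~\ref{cor:inv}. For an update, raise $r$ by one unless $r=n$, change $A$, and then lower $r$ until $r=0$ or a change is rejected. The rank moves by at most one, so this takes $O(1)$ entry updates. If $r>0$, then $\det A=0$. If $r=0$, the block matrix has determinant $\det A$, and the leading block of its inverse is $A^{-1}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Accepted updates are grouped into \emph{phases} of $k$. During a phase we hold a short expansion of the inverse at its start, and we maintain only the inverse of the capacitance matrix. Between phases we refresh the expansion of the inverse.

Both parts use the following partition. The binary digits of $t$ split $(0,t]$ into intervals whose lengths are distinct powers of two, in decreasing order. We call these the \emph{intervals of $t$}. If $(a,t]$ is the last one, its length divides $t$. The others are the intervals of $a$, and they are also intervals of every $t'$ with $a\le t'<t$.

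\paragraph{Preprocessing.}
By Hadamard's inequality, every version of $A$ has height at most $n(\ell+\log n)\le H/3$. The single term $(A,I,1)$ is a short expansion. Corollary~\ref{cor:inv} gives $|\det A|$ and a compressed expansion of $A^{-1}$ in time $\Ot(n^{\omega-1}H)=\Ot(n^\omega\ell)$. To get the sign, compute $\det A$ modulo an odd prime of magnitude $\Ot(H)$ that does not divide it. Such a prime is found as in Step~4 above.

\paragraph{The data stored during a phase.}
Let $A$ be the matrix at the start of the phase, and let $M=A^{-1}$ be given by a short expansion. Suppose that $t\le k$ updates $(i_s,j_s,\delta_s)$ have been accepted in this phase. Put
\[
U_t=[e_{i_1},\dots,e_{i_t}],\quad V_t=[e_{j_1},\dots,e_{j_t}],\quad\Delta_t=\diag(\delta_1,\dots,\delta_t),\quad C_t=\Delta_t^{-1}+V_t^TMU_t .
\]
Indices may repeat. The current matrix $A+U_t\Delta_tV_t^T$ has determinant $\det A\,\det\Delta_t\,\det C_t$, so $C_t$ is nonsingular. Let $G_t=C_t^{-1}$. For $s<t$, the matrix $C_s$ is a leading principal submatrix of $C_t$. We pad $G_s$ and the factors of its terms with zeros whenever we combine them with larger matrices.

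The matrix $C_t$ is the Schur complement of $A$ in
\[
\begin{pmatrix}A&-U_t\\V_t^T&\Delta_t^{-1}\end{pmatrix}.
\]
The minors of this matrix have the common denominator $|\delta_1\cdots\delta_t|\le2^{n(\ell+1)}$, and their absolute values are at most $(2n2^\ell)^{2n}$. By Lemma~\ref{lem:height}(a) and the choice of $c_0$,
\begin{equation}\label{eq:hG}
h(G_t)\le H/3 .
\end{equation}

For every interval $(a,a']$ of $t$, we store a short expansion of the $a'\times a'$ matrix $G_{a'}-G_a$, with widths at most $a'-a$. Together these form a short expansion of $G_t$. We also store \emph{tables}. For each stored term $(Y,Z,q)$ of $G_t$, of width $\rho$, and each term $(Y',Z',q')$ of $M$ of smaller width $\rho'<\rho$, the tables are the integer matrices
\begin{equation}\label{eq:tables}
YZ^TV_t^TY'\qquad\text{and}\qquad Z'^TU_tYZ^T .
\end{equation}
Each has at most $k\rho'$ entries, of $\Ot(H/\rho')$ bits. Classical multiplication computes it with $O(k\rho\rho')$ operations on such numbers, that is, in time $\Ot(k\rho H)$. The rows of $Y$ and $Z$ beyond $a'$ are zero, so later updates in the phase only pad the tables with zeros.

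\paragraph{Applying $G_t$ to a column of $V_t^TM$.}
We claim that, for any $j$, the vector
\begin{equation}\label{eq:col}
G_tV_t^TMe_j
\end{equation}
can be computed in time $\Ot(kH)$. The entries of $V_t^TMe_j$ may have about $H$ bits each, so multiplying this vector by a wide term of $G_t$ would be too slow. Instead we treat each of the $\Ot(1)$ pairs of terms separately. A pair with widths $\rho$ and $\rho'$ as above contributes
\[
\frac{1}{qq'}\,YZ^TV_t^TY'\,(Z'^Te_j).
\]
\begin{itemize}
\item If $\rho'<\rho$, multiply the table by $Z'^Te_j$. This takes $O(k\rho')$ operations on numbers of $\Ot(H/\rho')$ bits.
\item If $\rho'\ge\rho$, first multiply the $t$ selected rows $V_t^TY'$ by $Z'^Te_j$. This again takes $O(k\rho')$ operations on numbers of $\Ot(H/\rho')$ bits. Since $H/\rho'\le H/\rho$, applying $Z^T$ and then $Y$ takes $O(k\rho)$ operations on numbers of $\Ot(H/\rho)$ bits.
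\end{itemize}
Both cases cost $\Ot(kH)$. The contributions have a common denominator of $\Ot(H)$ bits, so adding them also costs $\Ot(kH)$. This proves the claim. By symmetry, the second tables give any row $e_i^TMU_tG_t$ in the same time.

\paragraph{Queries.}
By eqn.~(\ref{eq:smw}), the $(i,j)$ entry of the current inverse is
\[
M_{ij}-(e_i^TMU_t)\,(G_tV_t^TMe_j).
\]
We need $t+1$ entries of $M$, given by Lemma~\ref{lem:arith}(a), and the vector in eqn.~(\ref{eq:col}). Each of the two vectors has a common denominator of $\Ot(H)$ bits. The inner product and the final gcd therefore take time $\Ot(kH)$.

\paragraph{Updates during a phase.}
Suppose that $t-1<k$ updates have been accepted and $(i,j,\delta)$ arrives. It borders $C_{t-1}$ by the column $V_{t-1}^TMe_i$, the row $e_j^TMU_{t-1}$ and the corner $1/\delta+M_{ji}$. The Schur complement $\pi$ of $C_{t-1}$ in the bordered matrix is $1/\delta$ plus the $(j,i)$ entry of the current inverse, so one query gives $\pi$. The new determinant is $\delta\pi$ times the old one. If $\pi=0$, we reject the update. Otherwise
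\[
G_t=G_{t-1}+\frac1\pi\begin{pmatrix}-G_{t-1}V_{t-1}^TMe_i\\1\end{pmatrix}\begin{pmatrix}-e_j^TMU_{t-1}G_{t-1}&1\end{pmatrix}.
\]
The last summand is a term of width one and length $\Ot(H)$, and we can compute it in time $\Ot(kH)$. This gives a temporary short expansion of $G_t$.

Let $S=(a,t]$ be the last interval of $t$, and let $r=t-a$. Since $C_a$ is nonsingular, so is $(G_t)_{SS}$, and its Schur complement in $G_t$ is $C_a^{-1}$. Equivalently,
\begin{equation}\label{eq:merge}
G_t-G_a=(G_t)_{*S}\,\big((G_t)_{SS}\big)^{-1}\,(G_t)_{S*},
\end{equation}
where $*$ stands for all indices. By eqn.~(\ref{eq:hG}), we may compress the outer factors by Theorem~\ref{thm:compress} and compute the middle factor by Corollary~\ref{cor:inv}. We multiply the three by Lemma~\ref{lem:arith}(c) and store the product, whose widths are at most $r$, together with its tables. We discard the temporary term and everything stored for intervals inside $S$.

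All of this takes time $\Ot(krH)$, because $r^{\omega-2}\le r$. Each of the $O(L)$ possible values of $r$ occurs only when $r$ divides $t$. So the amortized cost is $\Ot(kH)$ per update.

\paragraph{Between phases.}
Now let $t$ count accepted updates across phases, and let $M_t$ be the inverse after $t$ of them. When $t$ is a multiple of $k$, we store a compressed expansion of $M_0$ and, for each interval $(a,a']$ of $t$, a short expansion of $M_{a'}-M_a$. Their union is the expansion of $M$ used in the next phase.

At the end of a phase, eqn.~(\ref{eq:smw}) reads
\[
M_t=M_{t-k}-(M_{t-k}U_k)\,G_k\,(V_k^TM_{t-k}).
\]
The outer factors are selections of $k$ columns and of $k$ rows. We narrow them and multiply. By Lemma~\ref{lem:arith}, this gives a temporary short expansion of $M_t$ in time $\Ot(nk^{\omega-2}H)$.

Let $(a,t]$ be the last interval of $t$. Its length $r$ is at least $k$. Write the sum of its $r$ updates as $U\Delta V^T$, with $U$, $V$ and $\Delta$ formed as before. Then
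\begin{equation}\label{eq:resolvent}
M_t-M_a=-(M_aU)\,(\Delta V^TM_t).
\end{equation}
A short expansion of $M_a$ is available from the stored intervals of $a$. Both factors in eqn.~(\ref{eq:resolvent}) thus have short expansions, since scaling by $\Delta$ adds at most $n(\ell+1)\le H$ to each weight. Both have height $O(n(\ell+\log n))\le H$, by Lemma~\ref{lem:height}(b) and Hadamard's inequality. We compress the two factors and store their product. We then discard the temporary terms and everything stored for intervals inside $(a,t]$. The time is $\Ot(nr^{\omega-2}H)$.

When $t$ reaches the largest power of two that is at most $n$, we also compress $M_t$, rename it $M_0$, and reset $t$ to zero. This takes time $\Ot(n^{\omega-1}H)$, which is within the last bound, and it ensures that $r\le n$ always holds. Every expansion kept from one operation to the next is a product of at most three compressed expansions, so Remark~\ref{rem:uniform} applies throughout.

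\paragraph{Total cost.}
A rebuild of length $r\ge k$ occurs only when $r$ divides $t$. Its amortized cost is therefore $\Ot(nr^{\omega-3}H)\le\Ot(nk^{\omega-3}H)$. Summing over the $O(L)$ values of $r$ and adding the cost within phases gives $\Ot(kH+nk^{\omega-3}H)$ per update. Since $H=\Ot(n\ell)$, the theorem follows. \qed

\section{Future Work}\label{sec:future}

The right exponent is open. The trivial lower bound is the length of an answer, about $n\ell$ bits, while our method stops at $n^{3/2}$ even if matrices can be multiplied in nearly quadratic time. Rectangular matrix multiplication improves the bound in~\cite{BKP}. To use it here, one would need a correspondingly faster version of Lemma~\ref{lem:smith} for tall factors.

Our update time is amortized, and our treatment of singular matrices is randomized. We have not proved a worst-case version of Theorem~\ref{thm:main} or a deterministic version of Corollary~\ref{cor:singular}.

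Finally, the hidden logarithmic factors are large. The interior point and multiplicative weights methods mentioned in~\cite{MBGD} need only a few correct digits, but they apply the projection matrix to dense vectors. It would be useful to know whether a lighter form of compression can remove the dependence on the condition number in that setting.

\appendix

\section{Proof of Lemma~\ref{lem:smith}}\label{app:smith}

We use the following result~\cite[Chapter 7]{Sto00}. Given an $r\times r$ matrix $T$ over $\ZZ/q\ZZ$, a deterministic algorithm finds invertible matrices $P'$ and $Q'$ with $P'TQ'=D=\diag(g_1,\dots,g_r)$, where $g_1\mid\cdots\mid g_r\mid q$. It uses $\Ot(r^\omega)$ basic ring operations. Each of these takes time $\Ot(\log q)$, since it reduces to arithmetic, gcds, and finding the largest divisor of one integer that is coprime to another. The last task is done by repeated squaring and one gcd. Applying the algorithm to $P'$ and $Q'$ inverts them, so we may write $T=PDQ$ with $P$ and $Q$ invertible. All matrix identities below are over $\ZZ/q\ZZ$.

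Pad a $2r\times r$ matrix with zero columns and decompose it in this way. Its column module has $r$ generators, so only the first $r$ diagonal entries can be nonzero. The matrix is therefore the product of a left-invertible $2r\times r$ matrix and an $r\times r$ matrix.

Now pad $Y$ with zero rows so that it consists of $O(1+m/r)$ square blocks, their number being a power of two. Merge the blocks in pairs along a binary tree, using the factorization just described. This gives $Y=Y_1T_Y$, with $T_Y$ of order $r$ and $Y_1$ a product of left-invertible block diagonal matrices. Multiplying from the root downward computes $Y_1$ with $O(1+m/r)$ products of order $r$. In the same way $Z=Z_1T_Z$. Decompose $T_YT_Z^T=PDQ$. Then
\[
YZ^T=(Y_1P)\,D\,(Z_1Q^T)^T .
\]
The left factor is injective and the right factor is surjective. So the column module of $YZ^T$, which is isomorphic to $\Gamma(X)$, is isomorphic to $\bigoplus_a\ZZ/d_a\ZZ$ with $d_a=q/g_a$. Let $y_a$ and $z_a$ be the $a$-th columns of $Y_1P$ and $Z_1Q^T$, reduced modulo $d_a$ and with the padding removed. The total time is $\Ot((1+m/r)r^\omega b)$. \qed

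\section{Proof of Lemma~\ref{lem:num}}\label{app:num}

It is shown in~\cite[Section 3]{DDH} that recursive block inversion of a positive definite matrix of order $r$ and condition number $\kappa$ uses $\Ot(r^\omega)$ operations. With unit roundoff $u$, its relative error is at most $r^{O(1)}\kappa^{\operatorname{polylog}r}u$. So a symmetric matrix with spectrum in $[1/2,\,2^{\beta+1}]$ can be inverted to any prescribed $\Ot(\beta)$ bits in time $\Ot(r^\omega\beta)$. We use this as a subroutine in two recursions, each of which splits the indices of $K$ in half.

For the Cholesky factor, recursively find the factors $\Lambda_1$ of $K_{11}$ and $\Lambda_2$ of $K_{22}-K_{21}K_{11}^{-1}K_{12}$. Then
\[
\Lambda=\begin{pmatrix}\Lambda_1&0\\K_{21}K_{11}^{-1}\Lambda_1&\Lambda_2\end{pmatrix},\qquad\Lambda^{-1}=\Lambda^TK^{-1}.
\]

For the set $S$, recursively select $S_1$ from $K_{11}$. Then recursively select $S_2$ from $K_{22}-K_{2S_1}K_{S_1S_1}^{-1}K_{S_12}$, and return $S_1\cup S_2$. A call of order one selects its index if its computed argument is at least $3\theta/2$.

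In both recursions, the exact argument of every call is a principal submatrix of a Schur complement of $K$. Its spectrum therefore lies in $[1,2^\beta]$. A perturbation of norm $\epsilon\le1/2$ changes the inverse of such a matrix by at most $2\epsilon$. So each step down or up the recursion magnifies errors by at most $2^{O(\beta)}$. The argument of the second call does not depend on any numerical output of the first call. Every error thus passes through $O(\log2r)$ steps, and $\Ot(\beta)$ bits of precision keep all errors below $2^{-\beta}\le1/2$. The total time is $\Ot(r^\omega\beta)$. This proves (a).

For (b), the exact argument of the call for index $j$ is the pivot $K_{jj}-K_{jS'}K_{S'S'}^{-1}K_{S'j}$, where $S'=\{i\in S:i<j\}$. It is at least $\theta$ if $j$ is selected, and at most $2\theta$ otherwise. The product of the selected pivots is $\det K_{SS}$. For $j\notin S$, enlarging $S'$ to $S$ can only decrease the pivot. \qed

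\end{document}
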